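# Lagrangian Globalization with Bounded Multipliers: A Degree Criterion and a Hopf Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a complementarity problem with a varying constant term $q$ has a potential whose stationary points all yield solutions, and whose level sets and stationary set are bounded, locally uniformly in $q$. The potential may contain any number of real multipliers and may depend on $q$ in any continuous way. Assume that the normal map is proper. If a fixed positive residual is tolerated, we prove that such a potential exists if and only if the normal map has degree $\pm1$. For exact solutions there is a second obstruction, which comes from the Hopf map. It excludes a nonempty open set of entrywise positive $13\times13$ matrices, and all but an exponentially small fraction of large matrices with entries in $[0,1]$, although these problems have degree one. For nondegenerate matrices of nonzero degree, exact potentials do exist if the multipliers are angles. The existence proofs do not give efficient algorithms.

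**Key words:** Complementarity problem; Lagrangian globalization; Merit function; Topological degree; Hopf map

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. For $q\in\mathbb R^n$, the nonlinear complementarity problem NCP$(q)$ asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad F(x)-q\ge0,\qquad x^T(F(x)-q)=0. \tag{1}$$

When $F(x)=Mx$, it is the linear complementarity problem (LCP).

In two classical cases, (1) can be solved by finding a stationary point. If $F$ is a gradient, (1) is an optimality condition [10]. If $F$ is a smooth $P_0$-function and $\Phi(x)=0$ is the Fischer–Burmeister reformulation of (1), every stationary point of $\|\Phi\|^2$ is a solution [7]. In general, however, this merit function has stationary points that solve nothing.

Lagrangian globalization (LG) removes such points by adding variables. It was introduced for smooth equations (see [17]) and extended to nonsmooth problems in [3, 20, 22]. One descends, in $x$ and $\lambda$ together, on

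$$P_c(x,\lambda)=f(x)+\lambda^T\Phi(x)+\tfrac c2\|\Phi(x)\|^2 .$$

Every critical point of $P_c$ gives a solution. Qi and Yang [20] identified NCP functions for which every accumulation point of the iteration is critical. They asked whether unbounded multipliers can be avoided, and when the iterates are bounded. Since $P_c$ is affine in $\lambda$, a guarantee based on bounded level sets needs a different potential.

We therefore ask: *for which problems does any potential have both properties, namely no spurious stationary points and boundedness?* For a single $q$ the question is trivial, since the squared distance to a solution will do. We rule out this answer in a weak way, by requiring only continuous dependence on $q$. The potential may use global information about $F$ and any number of multipliers. Our answers, for problems with a proper normal map, are as follows.

- With any fixed positive tolerance, such a potential exists if and only if the degree is $\pm1$ (Theorem 6.1).
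- With zero tolerance, degree one is not enough. There is none for an open set of positive matrices, for most large positive matrices, or for a certain coercive quadratic problem in the plane (Theorems 5.1 and 5.2).
- For the matrices in this open set, any differentiable potential with small tolerance $\varepsilon$ and Lipschitz constant $\Lambda$ in $q$ has gradient $O(\Lambda\varepsilon)$ at a point whose residual is bounded below independently of $\varepsilon$ (Theorem 5.3).
- With $n$ periodic multipliers, every nondegenerate LCP of nonzero degree has an exact potential (Theorem 6.2).

An LCP with a positive matrix is solved by Lemke's method for every $q$ [5]. Nevertheless, by the second result, most such problems cannot be continuously reduced to the stationarity conditions of a smooth program over a compact convex set, of any size.

Earlier impossibility theorems limit the information available to a method [12, 21], or concern dynamics on the strategy space of a degenerate game [1, 16]. In complexity theory, fixed point problems are separated from local search for black boxes [2]; see [11] for the class that captures gradient descent. Here the data are fully known and the state space has arbitrary dimension.

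Several ideas are borrowed. The connectedness of the solution graph is used in the spirit of Kohlberg and Mertens [14]. Stable homotopy indices for families of fixed points are due to Dold [8]. Lemma 4.3 was suggested by Waldhausen's splitting theorem in parametrized Morse theory [23], although its proof is elementary. The existence half of Theorem 6.1 rests on the submersion theorem of Phillips and Gromov [9, 19]; a related result on gradient homotopies is [18].

Section 2 collects topological tools, and Section 3 describes the algorithm model. Section 4 states the assumptions and derives necessary conditions, which Section 5 applies to specific problems. Section 6 contains the existence theorems, and Section 7 concludes.

*Notation:* $y_+=\max(y,0)$ and $y_-=(-y)_+$, componentwise. The vector of ones is $e$, the first unit vector is $e_1$, and $\|\cdot\|$ is the Euclidean norm. A matrix is *positive* if all its entries are positive, and *nondegenerate* if all its principal minors are nonzero.

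## 2. Preliminaries

The normal map of (1) is

$$N(y)=F(y_+)-y_- .$$

The formulas $x=y_+$ and $y=x-F(x)+q$ match the solutions of (1) with those of $N(y)=q$. We assume throughout that $N$ is proper, i.e., $\|N(y)\|\to\infty$ as $\|y\|\to\infty$. Its Brouwer degree $\deg N$ is then defined, and $\deg N\ne0$ implies solvability for every $q$.

Suppose that $F$ is coercive, i.e., $x^TF(x)/\|x\|\to\infty$ on $\mathbb R^n_+$. Deform $F$ linearly to the identity. Since $y_+^TN(y)=y_+^TF(y_+)$, the normal maps form a proper homotopy, and so $\deg N=1$. This applies to positive matrices.

Let $\Omega\subset\mathbb R^a$ be open. A continuous map $g:\Omega\to\mathbb R^b$, or a homotopy of such maps, is *admissible* if its zero set is compact. We call $g$ *removable* if it is admissibly homotopic to a map without zeros.

Given an admissible $g$, take a bounded open neighbourhood $\Omega'$ of its zeros with closure in $\Omega$, and take $0<\rho<\min_{\partial\Omega'}\|g\|$. Apply $g$ on $\Omega'$ and send all other points to the base point. This defines a map

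$$S^a=\mathbb R^a\cup\{\infty\}\longrightarrow\mathbb R^b/\{\|u\|\ge\rho\}\cong S^b .$$

Its stable homotopy class is denoted by $\operatorname{ind}g$. For $a=b$ it is the integer $\deg g$. For $a=b+1$ it lies in $\mathbb Z_2$, and we call it the *Hopf index*. The following facts are standard; see [13, Chapter 4] for the homotopy groups involved.

LEMMA 2.1. *(i) The index is unchanged by admissible homotopies and by shrinking $\Omega$ around the zeros. It vanishes for removable maps.*

*(ii) Taking the product with an identity map, or making invertible linear changes of coordinates, changes the index at most by a sign.*

*(iii) Let $h$ have a single zero $u$ in an open subset of $\mathbb R^a$. Let $\Theta$ map an open subset of $\mathbb R^a$ into this set, with $\Theta-u$ admissible. Then $\operatorname{ind}(h\circ\Theta)=\deg(\Theta-u)\operatorname{ind}h$.*

*(iv) The Hopf map $(u,v)\mapsto(u_1v_1-u_2v_2,\ u_1v_2+u_2v_1,\ \|u\|^2-\|v\|^2)$ from $\mathbb R^2\times\mathbb R^2$ to $\mathbb R^3$ has Hopf index one.*

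The next lemma is the relative parametric Phillips–Gromov theorem [9, Section 7.2], [19], specialized to real-valued submersions.

LEMMA 2.2. *Let $U$ be the complement in $\mathbb R^n$ of a nonempty compact subset of $\{\|y\|<R\}$, and let $B=\{\|y\|\ge R\}$. Let $\mathcal S$ consist of the smooth functions on $U$ that have no critical point and equal $\|y\|$ near $B$. Let $\mathcal V$ consist of the continuous vector fields on $U$ that have no zero and equal $y/\|y\|$ near $B$.*

*Suppose that a continuous family in $\mathcal V$ is parametrized by a closed disc, and that over the boundary it is the gradient of a family in $\mathcal S$. Then it can be deformed in $\mathcal V$, with its boundary values fixed, to the gradient of a family in $\mathcal S$ extending the given one.*

Families in $\mathcal S$ are continuous in $C^1_{\rm loc}$. The cited theorem requires every component of $U\setminus B$ to contain a path leaving all compact subsets of $U$. A segment directed toward a point of $\mathbb R^n\setminus U$ provides one.

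## 3. Algorithm model

Let $Q\subset\mathbb R^n$ be open. A *descent scheme* over $Q$ consists of an integer $m$ and continuous maps

$$P:\mathbb R^m\times Q\to\mathbb R,\qquad T:\mathbb R^m\times Q\to\mathbb R^m,\qquad \pi:\mathbb R^m\times Q\to\mathbb R^n$$

such that

$$P(T(z,q),q)<P(z,q)\quad\text{whenever } T(z,q)\ne z. \tag{2}$$

Its *stationary set* is $\Sigma=\{(z,q)\mid T(z,q)=z\}$. The state $z$ collects the original variables and all multipliers, and $\pi$ reads off a candidate solution of $N(y)=q$. By Tietze's theorem, it suffices to specify $\pi$ on $\Sigma$.

ALGORITHM 3.1.

Step 0. Choose $z^0\in\mathbb R^m$ and set $k:=0$.

Step 1. If $(z^k,q)\in\Sigma$, return $x=\pi(z^k,q)_+$.

Step 2. Set $z^{k+1}:=T(z^k,q)$ and $k:=k+1$, and go to Step 1.

Practical line searches are discontinuous. This does not restrict our results on potentials, because the potential itself supplies a continuous $T$.

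PROPOSITION 3.1. *Let $P$ be continuous. In each of the following cases, the critical set of $P$ is the stationary set of a descent scheme.*

*(i) $P$ is locally Lipschitz in $z$, and criticality means $0\in\mathcal G(z,q)$. Here $\mathcal G$ is upper semicontinuous in $(z,q)$, has compact convex values, and contains Clarke's generalized gradient $\partial_zP$.*

*(ii) $\nabla_zP$ is continuous in $(z,q)$, and criticality means first-order stationarity over a nonempty closed convex set $Z$.*

*Proof.* (i) The critical set is closed. On its complement, separation and a partition of unity give a continuous field $v$ with $\|v\|\le1$ and $\xi^Tv(z,q)<0$ for all $\xi\in\mathcal G(z,q)$. Locally there is $\tau>0$ such that this inequality persists for all $\xi\in\mathcal G(z+sv(z,q),q)$ with $0\le s\le\tau$. A second partition of unity makes $\tau$ a positive continuous function. Decrease $\tau$ so that it does not exceed the distance to the critical set. Put $T=z+\tau v$ off the critical set and $T=z$ on it. Then $T$ is continuous, and Lebourg's mean value theorem [4] gives (2).

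(ii) Let $\Pi$ be the projection onto $Z$. On $Z$, repeat the construction with $v=\Pi(z-\nabla_zP)-z$ and $\tau\le1$. Extend the scheme to $\mathbb R^m$ by $T(\Pi z,q)$ and $P(\Pi z,q)+\|z-\Pi z\|$. This adds no stationary points and preserves bounded level sets. □

If $\nabla_zP$ is continuous and there are no constraints, we may take $v=-\nabla_zP/\|\nabla_zP\|$. We may also take $\tau$ so small that

$$\nabla_zP(z',q)^Tv(z,q)\le-\tfrac12\|\nabla_zP(z',q)\|\quad\text{for all } z'\in[z,T(z,q)]. \tag{3}$$

## 4. Basic assumptions and necessary conditions

ASSUMPTION A1. For every compact $Q_0\subset Q$ and every $c\in\mathbb R$, the sets $\{(z,q)\mid q\in Q_0,\ P(z,q)\le c\}$ and $\{(z,q)\in\Sigma\mid q\in Q_0\}$ are compact.

ASSUMPTION A2. $\|N(\pi(z,q))-q\|\le\varepsilon$ for all $(z,q)\in\Sigma$.

A descent scheme satisfying A1 and A2 is called an *$\varepsilon$-globalization*, and an *exact globalization* if $\varepsilon=0$. In the exact case, Algorithm 3.1 has bounded iterates and every accumulation point gives a solution. The potential $P_c$ has the property required by A2 with $\varepsilon=0$, but it violates A1.

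Write $T_q=T(\cdot,q)$, and let $T_q^j$ be its $j$th iterate. We call $P(z,q)-P(T_qz,q)$ the *decrement*. By (2), it has a positive lower bound on every compact set disjoint from $\Sigma$.

LEMMA 4.1. *Let A1 hold, let $Q_0\subset Q$ be compact, and let $c$ exceed all stationary values of $P$ over $Q_0$. For every $R$ and all large $j$, we have $P(T_q^jz,q)\le c$ whenever $\|z\|\le R$ and $q\in Q_0$.*

*Proof.* Let $c'$ be the maximum of $P$ over these pairs $(z,q)$. The decrement has a positive lower bound on the compact set $\{q\in Q_0,\ c\le P\le c'\}$. □

Define

$$G_j(z,q)=z-T_q^jz,\qquad \Theta_j(z,q)=(G_j(z,q),\ \pi(z,q)).$$

By (2), the zero set of $G_j$ is $\Sigma$. A globalization is only required to find some solution. The next lemma shows that it must in fact represent all of them.

LEMMA 4.2. *Consider an $\varepsilon$-globalization over $Q$, where $\varepsilon=0$ or $Q=\mathbb R^n$. Suppose that $Y=N^{-1}(Q)$ is connected, and let $y^0\in Y$. For all large $j$, the map $\Theta_j-(0,y^0)$ is admissible on $\mathbb R^m\times Q$, and*

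$$\deg\big(\Theta_j-(0,y^0)\big)\cdot\deg N=1 .$$

*In particular, both factors equal $\pm1$.*

*Proof.* Put $q^0=N(y^0)$. Take $c$ as in Lemma 4.1 for $Q_0=\{q^0\}$, and take $R$ such that $P(z,q^0)>c$ for $\|z\|\ge R$. For large $j$, $T^j_{q^0}$ maps the closed ball of radius $R$ into its interior, which contains all its fixed points. Hence $G_j(\cdot,q^0)$ has degree one, and so does $(G_j,\ q-q^0)$.

The zeros of the homotopy

$$\big(G_j,\ (1-\theta)q+\theta N(\pi)-q^0\big),\qquad 0\le\theta\le1,$$

lie in $\Sigma$ and satisfy $\|q-q^0\|\le\varepsilon$. It is therefore admissible. Thus $h\circ\Theta_j$ has degree one, where $h(u,y)=(u,N(y)-q^0)$.

Choose a compact connected set $Y_0\subset Y$ containing $N^{-1}(q^0)$. By A1 and A2, the set $\Theta_j^{-1}(\{0\}\times Y_0)$ is compact. Let $\Omega$ be a bounded open neighbourhood of it with closure in $\mathbb R^m\times Q$. Then $\{0\}\times Y_0$, which contains all zeros of $h$, lies in a single component of the complement of $\Theta_j(\partial\Omega)$. Leray's product formula [6, Section 5] gives $1=\deg(\Theta_j-(0,y^0))\deg h$. Finally, $\deg h=\deg N$. □

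We now exploit descent locally. Fix $q^0\in Q$ and a unit vector $d$. Let $L$ be an $(n-1)\times n$ matrix whose rows are an orthonormal basis of $d^\perp$. Put

$$q_t=q^0+td,\qquad D_\delta=\{q_t+p\mid |t|<\delta,\ p\perp d,\ \|p\|<\delta\},\qquad H(y)=L(N(y)-q^0).$$

We abbreviate $P(\cdot,q_t)$ and $T_{q_t}$ to $P_t$ and $T_t$.

LEMMA 4.3. *Let $O\subset\mathbb R^m$ be bounded and open, and let $\overline{D_\delta}\subset Q$. Suppose that $|P_t(z)-P_s(z)|\le\omega$ whenever $|s|,|t|\le\delta$ and $z$ lies on a $T_s$-orbit starting in $\overline O$. Assume that*

*(a) $T_\delta$ and $T_{-\delta}$ have no fixed point in $\overline O$;*

*(b) if $|t|\le\delta$, $z\in\overline O$ and $P_t(z)-P_t(T_tz)\le2\omega$, then $z\in O$ and $T_tz\in O$.*

*Then $(G_{2k},\ L(q-q^0))$ is removable on $O\times D_\delta$ for all large $k$.*

*Proof.* By (a), the decrements of $T_{\pm\delta}$ on $\overline O$ are at least some $\gamma>0$. Let $k>2\omega/\gamma$. On $\overline O\times[-\delta,\delta]$ define

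$$g_\theta(z,t)=z-T_t^k(T_s^kz),\qquad s=(1-\theta)t+\theta\delta,\quad 0\le\theta\le1 .$$

Suppose that $g_\theta(z,t)=0$, and put $z'=T_s^kz$. We obtain a cycle of $2k$ steps, whose nonnegative decrements add up to

$$[P_s(z)-P_s(z')]+[P_t(z')-P_t(z)]\le2\omega .$$

Applying (b) step by step, we find that the whole cycle lies in $O$. If $s$ or $t$ were $\pm\delta$, the sum would be at least $k\gamma>2\omega$.

Hence $g_\theta$ has no zero on the boundary of $O\times(-\delta,\delta)$, and $g_1$ has no zero at all. Since $g_0(z,t)=G_{2k}(z,q_t)$, the map $(G_{2k}(z,q_t),Lp)$ is removable on $O\times D_\delta$. The homotopy $(G_{2k}(z,q_t+\theta p),Lp)$ has a constant zero set and ends at the required map. □

PROPOSITION 4.1. *Consider an exact globalization. Let $W\subset\mathbb R^n$ be open. Suppose that $\Gamma=\{y\in W\mid H(y)=0\}$ is compact and that $N=q^0$ on $\Gamma$. Then there is an open set $\Omega$ with*

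$$\Sigma\cap\pi^{-1}(\Gamma)\subset\Omega\subset\pi^{-1}(W)$$

*on which $(G_{2k},\ H\circ\pi)$ is removable for all large $k$.*

*Proof.* By A1 and A2, $\Sigma\cap\pi^{-1}(\Gamma)=K\times\{q^0\}$ with $K$ compact. Choose a bounded open set $O\supset K$ and $\delta_0>0$ such that $\overline{D_{\delta_0}}\subset Q$ and $\pi(\overline O\times\overline{D_{\delta_0}})\subset W$.

Let $(z,q_t)\in\Sigma$ with $z\in\overline O$ and $|t|\le\delta_0$. Then $H(\pi)=L(q_t-q^0)=0$, so $\pi\in\Gamma$. It follows that $t=0$ and $z\in K$. This proves (a) for every $\delta\in(0,\delta_0]$. It also shows that the compact set

$$\{(z,t)\in\overline O\times[-\delta_0,\delta_0]\mid z\notin O\ \text{ or }\ T_tz\notin O\}$$

contains no stationary point. On this set the decrement is therefore at least some $\gamma'>0$.

By A1, all $T_s$-orbits from $\overline O$ with $|s|\le\delta_0$ lie in one compact set. For small $\delta$, uniform continuity lets us take $2\omega<\gamma'$, which gives (b).

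Apply Lemma 4.3, and set $\Omega=O\times D_\delta$. Wherever $G_{2k}=0$, we have $H(\pi)=L(q-q^0)$. So the linear homotopy from $(G_{2k},L(q-q^0))$ to $(G_{2k},H\circ\pi)$ has a constant zero set. □

We can now state the second obstruction.

THEOREM 4.1. *Suppose that $N^{-1}(Q)$ is connected and that an exact globalization over $Q$ exists. Let $q^0=N(y^0)\in Q$. If $y^0$ is an isolated zero of $H$, then the Hopf index of $H$ at $y^0$ is zero.*

*Proof.* Apply Proposition 4.1 with $\Gamma=\{y^0\}$. The set $\Omega$ contains all zeros of $\Theta_{2k}-(0,y^0)$, and

$$(G_{2k},H\circ\pi)=(\mathrm{id}\times H|_W)\circ\Theta_{2k}.$$

By Lemmas 2.1 and 4.2, for large $k$ this map has the same Hopf index as $H|_W$. Since it is removable, that index is zero. □

## 5. Properties of several complementarity problems

Let $\mathcal U$ be the set of positive $13\times13$ matrices $M$ with the following property: for $F(x)=Mx$, $y^0=e_1$, $q^0=Me_1$ and some $d$, the point $y^0$ is an isolated zero of $H$ with Hopf index one.

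PROPOSITION 5.1. *The set $\mathcal U$ is a nonempty open cone.*

*Proof.* We first write the Hopf map, up to homotopy, in terms of absolute values. Take twelve variables $u_i,v_j,a_{ij},b_{ij}$ with $i,j\in\{1,2\}$, and put $m_{ij}=|a_{ij}|-|b_{ij}|$. Let $H_0:\mathbb R^{12}\to\mathbb R^{11}$ have the eight components

$$a_{ij}-u_i-v_j,\qquad b_{ij}-u_i+v_j,$$

and the three components

$$m_{11}-m_{22},\qquad m_{12}+m_{21},\qquad |u_1|+|u_2|-|v_1|-|v_2|. \tag{4}$$

Inside (4), deform $a_{ij}$ linearly to $u_i+v_j$ and $b_{ij}$ to $u_i-v_j$. This does not change the zero set. After a linear change of variables, the result is the product of an identity map with the map $h_0(u,v)$ given by (4) with

$$m_{ij}=|u_i+v_j|-|u_i-v_j| .$$

Join $h_0$ linearly to the Hopf map. The number $\mu_{ij}=(1-\theta)m_{ij}+\theta u_iv_j$ has the same sign as $u_iv_j$. At a zero of the homotopy we have $\mu_{11}=\mu_{22}$ and $\mu_{12}=-\mu_{21}$. Hence $u_1u_2v_1v_2$ has both the sign of $\mu_{11}^2$ and the sign of $-\mu_{12}^2$. Thus all $\mu_{ij}$ vanish, and $u=0$ or $v=0$. The third component then forces $u=v=0$. Therefore the origin is the only zero of $H_0$, and its Hopf index is one.

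Write $H_0(\bar y)=B_+\bar y_+-B_-\bar y_-$ with $B_\pm\in\mathbb R^{11\times12}$. The matrix $B_-$ is the Jacobian on the negative orthant. Its kernel is given by

$$a_{ij}=u_i+v_j,\quad b_{ij}=u_i-v_j,\quad v_1-v_2=0,\quad v_1+v_2=0,\quad u_1+u_2=v_1+v_2 .$$

This is a line, so $B_-$ has rank 11. Define

$$A=B_-^T(B_-B_-^T)^{-1}B_+,\qquad M=\begin{pmatrix}1&e^T\\ \tau e&A+\tau ee^T\end{pmatrix},\qquad \tau>\max_{i,j}|A_{ij}| .$$

Then $M$ is positive and $B_-A=B_+$. The linear map $\tilde L(p_1,\bar p)=(p_1,\ B_-(\bar p-\tau p_1e))$ from $\mathbb R^{13}$ to $\mathbb R^{12}$ is onto. Let $d$ span its kernel, so that $\tilde L$ and $L$ differ by an invertible left factor. For $y=(1+s,\bar y)$ with $|s|\le1$, direct substitution gives

$$\tilde L(N(y)-q^0)=\big(s+e^T\bar y_+,\ H_0(\bar y)\big).$$

Shrinking the term $e^T\bar y_+$ to zero and using Lemma 2.1, we obtain $M\in\mathcal U$.

For every matrix $M$, the map $h\mapsto H(e_1+h)$ is positively homogeneous on the unit ball. So $e_1$ is an isolated zero exactly when this map has no zero on the unit sphere. That condition and the index are preserved by small perturbations and by positive multiples of $M$. □

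THEOREM 5.1. *(i) If $M\in\mathcal U$, there is no exact globalization over $Q=\{q>0\}$, whatever the dimension $m$. In particular, there is none over $\mathbb R^{13}$.*

*(ii) There is a constant $\rho>0$ with the following property. If the entries of $M\in\mathbb R^{n\times n}$ are independent and uniform on $[0,1]$, then, with probability at least $1-(1-\rho)^{\lfloor n/13\rfloor}$, there is no exact globalization over $\mathbb R^n$.*

*Proof.* (i) If $N(y)>0$, then $y_+\ne0$ and $N>0$ on the segment from $y$ to $y_+$. Moreover, $N>0$ on the convex set $\mathbb R^{13}_+\setminus\{0\}$. Thus $N^{-1}(Q)$ is connected. Since $Me_1>0$, Theorem 4.1 applies.

(ii) Let $M$ be positive and let $I$ be an index set. Fixing $q_j=-1$ for $j\notin I$ forces $x_j=0$ in (1). Hence an exact globalization for $M$ restricts to one for $M_{II}$. By Proposition 5.1, a random block of order 13 lies in $\mathcal U$ with some probability $\rho>0$. Now use $\lfloor n/13\rfloor$ disjoint principal blocks. □

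Almost every $M\in\mathcal U$ is nondegenerate, and then the LCP has finitely many solutions for every $q$. So the obstruction does not depend on a continuum of solutions.

COROLLARY 5.1. *(i) Let $M\in\mathcal U$. Consider an auxiliary LCP of any fixed order, with a symmetric strictly copositive matrix, whose data depend continuously on $q$. No map continuous in $(z,q)$ sends all its solutions $z$ to solutions of (1), for all $q$. The same holds for the stationary points over a compact convex set of any function $P$ with $P$ and $\nabla_zP$ continuous in $(z,q)$.*

*(ii) No descent scheme that is parametrized by the payoffs of $13\times13$ bimatrix games, and satisfies A1, returns a Nash equilibrium at every stationary point.*

*Proof.* (i) Use Proposition 3.1(ii) and Theorem 5.1. For the symmetric LCP take $P=\frac12z^TSz-r^Tz$ on the nonnegative orthant. Its stationary points satisfy $z^TSz=r^Tz$, so strict copositivity gives A1.

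(ii) We use imitation games [15]. For $M\in\mathcal U$ and $q>0$, give the row player the payoff matrix $-\operatorname{diag}(q)^{-1}M$ and the column player the identity. At an equilibrium $(\xi,\zeta)$, $\zeta_j>0$ implies $\xi_j>0$. This in turn implies $(M\zeta)_j/q_j=\nu$, where $\nu=\min_i(M\zeta)_i/q_i>0$. Hence $\zeta/\nu$ solves (1), and the scheme would contradict Theorem 5.1(i). □

For $n=1$ and $\deg N=\pm1$, the function $\pm\int_0^y(N(s)-q)\,ds$ gives an exact globalization. For nonlinear problems this is the only dimension in which degree $\pm1$ suffices.

THEOREM 5.2. *Let $s(x)=\|x-2e\|^2-1$ on $\mathbb R^2$. The coercive map $F(x)=s(x)e$ has no exact globalization over $\mathbb R^2$.*

*Proof.* Suppose that one exists. Take $q^0=0$, $d=(1,-1)/\sqrt2$ and

$$W=\{\tfrac12<\|y-2e\|<\tfrac32\}.$$

On $W$ we have $N=F$ and $H=\pm\sqrt2\,s$. So $\Gamma$ is a circle on which $N=0$, and Proposition 4.1 applies.

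Append the component $\pi_2-2$ to the removing homotopy, and restrict it to $\Omega_+=\Omega\cap\{\pi_1>2\}$. Since $\pi\ne2e$ on $\Omega$, no zero has $\pi_1=2$, so the restricted homotopy is admissible. Hence $(G_{2k},H\circ\pi,\pi_2-2)$ has degree zero on $\Omega_+$.

On the other hand, $(H(y),y_2-2)$ has the single zero $(3,2)$ in $W\cap\{y_1>2\}$, and its Jacobian there is nonsingular. Lemmas 2.1(iii) and 4.2 show that the same degree is $\pm1$, a contradiction. □

Appending the components $F_j(x)=x_j$ gives examples for every $n\ge2$.

The next theorem shows that the Hopf obstruction is still felt when a tolerance is allowed. Its constants do not depend on the number of multipliers.

THEOREM 5.3. *For each $M\in\mathcal U$ there are $c_1,c_2>0$ with the following property. Let $z=(y,\lambda)$, $\pi=y$ and $Q=\mathbb R^{13}$. Let $P$ be $\Lambda$-Lipschitz in $q$ for every $z$, where $\Lambda>0$, and let $\nabla_zP$ be continuous. Suppose that $P$ and its critical set satisfy A1 and A2 with $0<\varepsilon\le c_1$. Then at some point $(y,\lambda,q)$,*

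$$\|N(y)-q\|\ge2c_1\qquad\text{and}\qquad\|\nabla_zP\|\le c_2\Lambda\varepsilon .$$

*Proof.* By homogeneity there are $a,b>0$ such that $\|H(y)\|\ge a\|y-y^0\|$ and $\|N(y)-q^0\|\le b\|y-y^0\|$ for $\|y-y^0\|\le1$. Put

$$c_1=a/8,\qquad c_2=66(1+b/a),\qquad\delta=2(1+b/a)\varepsilon,\qquad\omega=2\Lambda\delta .$$

Consider a critical point with $\|y-y^0\|\le1$ at which some convex combination of $L(q-q^0)$ and $H(y)$ vanishes. These two vectors differ by at most $\varepsilon$, so $\|H(y)\|\le\varepsilon$. Therefore

$$\|y-y^0\|\le\varepsilon/a\le\tfrac18,\qquad\|q-q^0\|\le\delta/2 . \tag{5}$$

On the shell $S=\{z\mid\frac14\le\|y-y^0\|\le\frac34\}$ we have $\|N(y)-q_t\|\ge\|H(y)\|\ge2c_1$. If the assertion fails, then $\|\nabla P_t\|>33\Lambda\delta$ on $S$ for $|t|\le\delta$.

Choose $T$ satisfying (3). Let $c$ exceed the critical values over $\overline{D_\delta}$, and choose $R$ such that $P>c+2\omega$ for $\|z\|\ge R$ and $q\in\overline{D_\delta}$. Set

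$$O=\{\|z\|<R,\ \|y-y^0\|<\tfrac12\}.$$

Consider the polygon formed by $j$ steps of $T_t$ from a point of $\overline O$, and suppose that it meets $\{\|y-y^0\|=\frac12\}$. If it is not contained in $S$, it has a piece of length at least $\frac14$ in $S$. By (3), $P_t$ then drops by at least $33\Lambda\delta/8>2\omega$. If it is contained in $S$, the drop also exceeds $2\omega$ for all large $j$, uniformly by A1, because $S$ contains no critical point.

By Lemma 4.1, for large $j$ every such orbit from $\overline O$ ends in $\{P_t\le c\}\subset\{\|z\|<R\}$. If it starts on $\{\|z\|=R\}$, it therefore drops by more than $2\omega$. Thus the descent scheme with $T^j$ in place of $T$ satisfies (b) of Lemma 4.3. It satisfies (a) by (5).

For this scheme, $(G_{2k},L(q-q^0))$ is removable on $O\times D_\delta$. By (5), its linear homotopy to $(G_{2k},H\circ\pi)$ is admissible, and all zeros of $\Theta_{2k}-(0,y^0)$ lie in $O\times D_\delta$. As in Theorem 4.1, the Hopf index of $H$ at $y^0$ is zero. This contradicts $M\in\mathcal U$. □

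## 6. Verification of assumptions

We now show that, for a positive tolerance, the degree is the only obstruction.

THEOREM 6.1. *Let $N$ be proper and let $\varepsilon>0$. An $\varepsilon$-globalization over $\mathbb R^n$ exists if and only if $\deg N=\pm1$. In that case there is a potential $P(y,q)$, smooth in $y$ and with $P$ and $\nabla_yP$ continuous, which satisfies A1 and*

$$N(y)=q\ \Longrightarrow\ \nabla_yP(y,q)=0\ \Longrightarrow\ \|N(y)-q\|\le\varepsilon .$$

*Proof.* Necessity follows from Lemma 4.2. For sufficiency, choose an orthogonal matrix $J$ with $\det J=\deg N$. By properness there is a continuous function $r(q)\ge r(0)>0$ such that $\|N(y)\|>\|q\|+\varepsilon$ for $\|y\|\ge r(q)$.

We first construct a vector field. Put $V(y,q)=J(N(y)-q)$ for $\|y\|\le r(q)$. On the unit sphere, the map $w\mapsto J(N(r(q)w)-q)$ can be deformed to the identity in $\mathbb R^n\setminus\{0\}$, continuously in $q$. To do this, shrink the subtracted vector $q$ to zero, then shrink the radius to $r(0)$, and finally use one fixed homotopy supplied by Hopf's degree theorem.

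Spread this deformation over $r(q)\le\|y\|\le2r(q)$, and put $V=y/\|y\|$ beyond. Then $V$ is continuous and vanishes exactly where $N(y)=q$.

Take a locally finite triangulation of the $q$-space by closed simplices of diameter less than $\varepsilon/2$. For each simplex $\sigma$, let $\mathcal S_\sigma$ and $\mathcal V_\sigma$ be the spaces of Lemma 2.2 for

$$U_\sigma=\mathbb R^n\setminus N^{-1}(\sigma),\qquad R_\sigma=3\max_\sigma r .$$

The compact set $N^{-1}(\sigma)$ is nonempty because $N$ is onto. For $q\in\sigma$ we have $V(\cdot,q)\in\mathcal V_\sigma$. If $\tau$ is a face of $\sigma$, restriction maps $\mathcal S_\tau$ into $\mathcal S_\sigma$ and $\mathcal V_\tau$ into $\mathcal V_\sigma$.

By induction on $\dim\sigma$ we construct a family $p_q\in\mathcal S_\sigma$, $q\in\sigma$, together with a homotopy in $\mathcal V_\sigma$ from $V(\cdot,q)$ to $\nabla p_q$. Both are to extend the restrictions of the choices made on the faces. The field $V$ and the earlier homotopies define a family in $\mathcal V_\sigma$ over the disc

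$$(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]).$$

Over the boundary $\partial\sigma\times\{1\}$ of this disc, the family equals $\nabla p_q$. Lemma 2.2 extends it over $\sigma\times[0,1]$, with gradients of functions in $\mathcal S_\sigma$ over $\sigma\times\{1\}$. This completes the induction.

Choose a smooth function $\chi(y,q)$ that equals 0 where $\|N(y)-q\|\le\varepsilon/2$ and equals 1 where $\|N(y)-q\|\ge\varepsilon$. If $q\in\sigma$ and $y\notin U_\sigma$, then $\chi$ vanishes near $(y,q)$. Hence

$$P(y,q)=\chi(y,q)\,p_q(y),$$

extended by zero, is well defined and has the stated regularity.

This function vanishes near every solution. Where the residual exceeds $\varepsilon$, its gradient is $\nabla p_q\ne0$. It equals $\|y\|$ for $q\in\sigma$ and $\|y\|\ge R_\sigma$, which gives A1. Proposition 3.1, with $\pi=y$, provides the scheme. □

Solvability for all $q$ is not enough. For example, let $M=2ee^T-3I$ have order three. For $q=-e$ the solutions are $0$, with local degree $1$, and the three unit vectors, each with local degree $-1$. So $\deg N=-2$. This LCP is solvable for every $q$ but has no $\varepsilon$-globalization over $\mathbb R^3$, however large $\varepsilon$ is.

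Our last result shows that the range of the multipliers matters. Let $\mathbb T=\mathbb R/\mathbb Z$.

THEOREM 6.2. *Let $F(x)=Mx$, with $M$ nondegenerate and $\deg N\ne0$. There is a function $P(y,\lambda,q)$ on $\mathbb R^n\times\mathbb T^n\times\mathbb R^n$, smooth in $(y,\lambda)$ and with $P$ and $\nabla_{(y,\lambda)}P$ continuous, such that A1 holds and $N(y)=q$ at every critical point.*

*Proof.* On the orthant with sign vector $\alpha\in\{\pm1\}^n$, $N$ is an invertible linear map $N_\alpha$. In particular, all fibres of $N$ are finite.

For $\sigma\in\{0,\pm1\}^n$, let $E_\sigma$ be the set of $q$ that have a solution $y$ of nonzero local degree with $\sigma_jy_j>0$ whenever $\sigma_j\ne0$. By the stability and additivity of the degree, $E_\sigma$ is open and $E_0=\mathbb R^n$. Choose a continuous $w_\sigma\ge0$ that is positive exactly on $E_\sigma$. A *child* of $\sigma$ replaces one zero entry by a sign, and a *completion* replaces all of them.

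Suppose that $\sigma$ has $k$ zero entries. By induction on $k$ we construct a function $p_\sigma$ and a map $y_\sigma$ on $\mathbb T^k\times\mathbb R^n$, smooth in the angles, with two properties:

- $y_\sigma$ is a convex combination of the points $N_\alpha^{-1}q$, where $\alpha$ runs over the completions of $\sigma$;
- for $q\in E_\sigma$, we have $N(y_\sigma)=q$ at every critical point of $p_\sigma(\cdot,q)$.

For $k=0$, take $p_\sigma=0$ and $y_\sigma=N_\sigma^{-1}q$.

For $k>0$, assign disjoint closed arcs $I_\tau\subset\mathbb T$ of positive length to the children $\tau$. Choose smooth functions $h_\tau$ on $\mathbb T$ with $h_\tau'=1$ outside $I_\tau$, and a smooth partition of unity $\{c_\tau\}$ with $c_\tau=1$ on $I_\tau$. For $(s,\lambda')\in\mathbb T\times\mathbb T^{k-1}$ define

$$p_\sigma=\sum_\tau w_\tau(q)\big[\kappa(q)h_\tau(s)+c_\tau(s)p_\tau(\lambda',q)\big],\qquad y_\sigma=\sum_\tau c_\tau(s)y_\tau(\lambda',q),$$

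where $\kappa(q)=1+\max_{\tau,s,\lambda'}|c_\tau'(s)p_\tau(\lambda',q)|$.

Suppose first that some $w_\tau(q)$ is positive. Then $\partial_sp_\sigma>0$ unless $s\in I_\tau$ for a child with $w_\tau(q)>0$. On such an arc, $\nabla_{\lambda'}p_\sigma=w_\tau\nabla_{\lambda'}p_\tau$ and $y_\sigma=y_\tau$, so the induction hypothesis applies.

Suppose next that all $w_\tau(q)$ vanish and that $q\in E_\sigma$. The solution $y$ in the definition of $E_\sigma$ must then have $y_j=0$ whenever $\sigma_j=0$. Hence $y=N_\alpha^{-1}q$ for every completion $\alpha$, and $y_\sigma=y$ for all angles. This completes the induction.

Finally, for $\sigma=0$ put $P=p_0(\lambda,q)+\|y-y_0(\lambda,q)\|^2$. At a critical point, $y=y_0$ and $\nabla_\lambda p_0=0$, so $N(y)=q$. Assumption A1 follows from the compactness of $\mathbb T^n$. □

## 7. Final remarks

We have examined whether a potential can keep the defining feature of the LG method while having bounded level sets and a bounded stationary set. For real multipliers, proper normal maps and continuous dependence on $q$, the conclusions are:

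- Up to a positive tolerance, this is possible exactly when the degree is $\pm1$.
- Without a tolerance, it is impossible for most large positive LCPs. No choice of NCP function, objective, penalty or number of multipliers changes this.

The negative results concern all stationary points. They do not exclude convergence from almost every starting point, and they do not cover pivoting or homotopy methods, which need no descent function. Nor do they separate complexity classes, since computational reductions may be discontinuous. The potentials of Section 6 use global knowledge of the solution sets, so they mark the limits of the obstructions and are not practical methods.

Two questions remain. We do not know the smallest order of a positive matrix without an exact globalization. We also lack a complete description of the matrices that have one; higher stable homotopy groups may supply further obstructions.
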